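# Large Deviations of Online Locally Private SGD and the Limits of Averaging

Claude

*Autonomous unpublished manuscript*

## Abstract

Locally private stochastic gradient descent (SGD) requires bounded gradients and adds unbounded noise to them. Its mean-square theory favors the averaged iterate over the last one, and involves the privacy mechanism only through the noise variance. We ask how fast the probability of missing the target by a fixed amount decays with the number $n$ of users. For step sizes $\eta t^{-\alpha}$ and every convex objective with bounded gradients and a unique minimizer, we prove matching upper and lower bounds for both estimators. The tails are stretched exponential, their exponents depend on the mechanism, and under Gaussian noise the last iterate is more reliable than the average exactly when $\alpha>2-\sqrt2$. For Laplace noise, and for Gaussian noise with $\alpha>1/2$, we establish a full large deviation principle for the average in any dimension. Its rate function depends only on the shape of the objective at infinity. Finally, over all nonincreasing step-size sequences and all averaging weights, the best achievable tail is $\exp\{-\Theta(n^{4/5})\}$ with Gaussian noise and $\exp\{-\Theta(n^{2/3})\}$ with Laplace noise.

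## 1 Introduction

Statistical models are often fitted to data that arrive one person at a time and that their owners would rather not disclose. Local differential privacy (LDP) lets each person randomize a message before it leaves their device (Kasiviswanathan et al., 2011; Duchi et al., 2018). SGD suits this setting, since each user needs to send only one perturbed gradient.

Shi et al. (2025) analyzed this procedure for losses whose gradients are bounded by Mallows weights, following Avella-Medina et al. (2023). They gave mean-square bounds for the last iterate (LDP-SGD) and for its Polyak–Ruppert average (LDP-ASGD). In those bounds the average converges faster, the two estimators depend on the privacy budget in the same way, and the mechanism enters only through a second moment.

A private run cannot be repeated without spending more privacy, so it is natural to ask whether these conclusions also hold for the probability that the run fails. There is reason for doubt. Unbounded noise can throw the iterate far from the target, and a bounded gradient can bring it back only slowly.

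Tail probabilities of scalar stochastic approximation were studied by Woodroofe (1972). For smooth, strongly convex objectives and steps of order $1/t$, Bajović et al. (2023) proved a large deviation upper bound at speed $n$, which is exact for quadratics. Armacki et al. (2026) studied long-term tails for non-convex objectives. Khodadadian and Zubeldia (2025) converted concentration bounds for the iterates into bounds for their average, with applications to globally contractive recursions. Neither global strong convexity nor global contraction is possible with a bounded gradient. Closer to our setting are the upper bounds of Chen et al. (2023) for averaged quantile SGD without privacy noise, and those of Law et al. (2025) for iterates whose progress is proportional to the step size. To our knowledge, the tail exponents of the private estimators have not been determined, and no optimal exponent over schedules and weights is known.

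Our contributions are the following.

1. We give two-sided non-asymptotic bounds on the failure probabilities of LDP-SGD and LDP-ASGD. They hold for each individual objective, not just in the worst case. They also show that the two estimators need sample sizes of different orders in the privacy budget.
2. We prove a large deviation principle for LDP-ASGD with a non-convex rate function. For Gaussian noise it yields a closed-form constant involving the Riemann zeta function.
3. We find the best tail exponent over all nonincreasing schedules and all averaging weights. We also show that the median of the iterates escapes this limit.

Several ideas come from earlier work. That a time average can deviate through one long excursion is known for reflected random walks (Duffy and Meyn, 2010; Blanchet et al., 2013). The flow that describes our excursions is a nonsmooth form of the "ODE at infinity" of Borkar and Meyn (2000). The proofs also use the exponential drift method of Hajek (1982) and the telescoping inequality of Zinkevich (2003).

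Section 2 collects background, and Section 3 describes the algorithm. Section 4 states the results, Section 5 works out two regression models, and Section 6 concludes. All proofs are in the Supplementary Material.

## 2 Preliminaries

Throughout, $\|\cdot\|$ is the Euclidean norm, and the abbreviation LDP refers only to privacy.

**Definition 1** (Local privacy; Duchi et al., 2018; Dong et al., 2022). A randomizer $M$ is $\varepsilon$-LDP if $P\{M(x)\in E\}\le e^\varepsilon P\{M(x')\in E\}$ for all inputs $x,x'$ and events $E$. It is locally $\mu$-GDP if testing $M(x)$ against $M(x')$ is always at least as hard as testing $N(0,1)$ against $N(\mu,1)$.

**Definition 2** (Large deviation principle). Random vectors $Z_n$ satisfy the large deviation principle with speed $a_n\to\infty$ and good rate function $I$ if $I$ has compact sublevel sets and, for every Borel set $E$,
$$
-\inf_{E^\circ}I\le\liminf_n\frac{\log P(Z_n\in E)}{a_n}\le\limsup_n\frac{\log P(Z_n\in E)}{a_n}\le-\inf_{\bar E}I .
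$$

**Proposition 1** (Dembo and Zeitouni, 1998, Theorems 4.2.1 and 4.2.13). *Let $W_n$ satisfy this principle with speed $a_n$ and good rate function $J$, and let $G$ be continuous. Suppose that $a_n^{-1}\log P\{\|Z_n-G(W_n)\|>\delta\}\to-\infty$ for every $\delta>0$. Then $Z_n$ satisfies it with speed $a_n$ and good rate function $I(\vartheta)=\inf\{J(v):G(v)=\vartheta\}$.*

**Proposition 2** (Brézis, 1973, Theorem 3.1). *Let $h:\mathbb R^d\to\mathbb R$ be convex. For each $v$ there is a unique Lipschitz curve $X_v$ on $[0,\infty)$ with $X_v(0)=v$ and $X_v'\in-\partial h(X_v)$ almost everywhere. Moreover, $\|X_v(s)-X_{v'}(s)\|\le\|v-v'\|$.*

## 3 Methodology

Users hold i.i.d. data $x_1,x_2,\dots$, and the target $\theta^*\in\mathbb R^d$ minimizes $F(\theta)=Ef(\theta,x_1)$. From a fixed $\theta_0$, the algorithm of Shi et al. (2025) computes
$$
\theta_t=\theta_{t-1}-\eta_t\nabla f(\theta_{t-1},x_t)+\eta_t\xi_t,\qquad \bar\theta_n=\frac1n\sum_{t=1}^n\theta_t. \tag{3.1}
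$$
The privacy noises $\xi_t$ are i.i.d. and independent of the data. Unless stated otherwise, $\eta_t=\eta t^{-\alpha}$ with $\eta>0$ and $0<\alpha<1$.

**Condition 1.** Each $f(\cdot,x)$ is differentiable, and $\|\nabla f(\theta,x)\|\le C_0$ for all $\theta$ and $x$.

**Condition 2.** $F$ is finite and convex, and $\theta^*$ is its only minimizer.

**Remark 1.** Under Condition 1, $F$ grows at most linearly, so it can be strongly convex only on bounded sets. The iterates in (3.1) are not confined to any such set. We assume neither strong convexity nor a Lipschitz gradient.

We consider two mechanisms, indexed by $p$, with a common budget for all users.

**Example 1** (Gaussian mechanism, $p=2$). If $\xi_t\sim N(0,\sigma^2I_d)$ with $\sigma=2C_0/\mu$, each message is locally $\mu$-GDP.

**Example 2** (Laplace mechanism, $p=1$). If $\xi_t$ has independent Laplace coordinates with scale $\sigma=2\sqrt d\,C_0/\varepsilon$, each message is $\varepsilon$-LDP.

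The following heuristic explains the results. The gradients of the first $k$ users can move the iterate a distance of order $k^{1-\alpha}$. If early noise throws the iterate that far, it stays away for about $k$ steps and adds about $k^{2-\alpha}$ to $\sum_t\theta_t$. This displaces $\bar\theta_n$ by a constant when $k$ is of order
$$
k_n=n^{1/(2-\alpha)}.
$$
With $Q_k=\sum_{t\le k}t^{-2\alpha}$, the negative log-probability of such a throw is of order
$$
\Lambda(k)=\frac{k^{2-2\alpha}}{\sigma^2Q_k}\quad\text{(Gaussian)},\qquad \Lambda(k)=\frac{k^{1-\alpha}}{\sigma}\quad\text{(Laplace)}.
$$

## 4 Theoretical properties

### 4.1 Non-asymptotic tail bounds

**Theorem 1.** *Assume Conditions 1 and 2, and fix $r>0$. For either mechanism there are $c,C>0$ with the following properties.*

*(i) If $n^\alpha\ge C\sigma^2$ and $\Lambda(k_n)\ge C$, then*
$$
e^{-C\Lambda(k_n)}\le P(\|\bar\theta_n-\theta^*\|>r)\le Cn^2e^{-c\Lambda(k_n)}.
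$$

*(ii) If $L_n:=\min\{n^\alpha/\sigma^2,\Lambda(n)\}\ge C$, then*
$$
e^{-CL_n}\le P(\|\theta_n-\theta^*\|>r)\le Cn^2e^{-cL_n}.
$$

*For the Gaussian mechanism and any fixed $\sigma_0>0$, the same $c$ and $C$ work for all $\sigma\ge\sigma_0$.*

**Remark 2.** For a fixed budget, Theorem 1 has two consequences.

- **Choice of estimator:** The last iterate has the larger tail exponent exactly when $\alpha>2-\sqrt2\approx0.586$ under Gaussian noise, and exactly when $\alpha>(3-\sqrt5)/2\approx0.382$ under Laplace noise.
- **Choice of mechanism:** For $\alpha>1/2$, the range in which the average is asymptotically normal, its Laplace tail exponent is half of its Gaussian one. Matching the variances of the two mechanisms does not change this.

The uniformity in $\sigma$ gives the dependence on the budget. Let $\bar N$ be the least integer such that $P(\|\bar\theta_n-\theta^*\|>r)\le\delta$ for all $n\ge\bar N$. Define $N$ in the same way for $\theta_n$.

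**Corollary 1.** *Assume Conditions 1 and 2, use the Gaussian mechanism, and fix $\eta$, $r$ and $\alpha\in(2-\sqrt2,1)$. For every sufficiently small fixed $\delta>0$, as $\mu\to0$,*
$$
\bar N=\mu^{-\frac{2-\alpha}{1-\alpha}+o(1)},\qquad N=\mu^{-\max\left\{\frac2\alpha,\frac1{1-\alpha}\right\}+o(1)}.
$$

At $\alpha=2/3$, for example, the average needs about $\mu^{-4}$ users and the last iterate about $\mu^{-3}$. This comparison concerns a schedule that is not retuned as $\mu$ changes.

### 4.2 Exact asymptotics

Define the recession function of $F$ and its smallest slope by
$$
h(u)=\lim_{a\to\infty}\frac{F(\theta^*+au)-F(\theta^*)}{a},\qquad \kappa=\min_{\|u\|=1}h(u).
$$
Under Conditions 1 and 2, $h$ is convex and positively homogeneous, and $0<\kappa\le C_0$. With $X_v$ as in Proposition 2, put
$$
s(\tau)=\frac{\eta\tau^{1-\alpha}}{1-\alpha},\qquad G(v)=\int_0^\infty X_v(s(\tau))\,d\tau .
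$$
The curve $X_v$ reaches zero in finite time, so $G$ is well defined. It is the area of the excursion that starts at $v$. Let $\zeta$ be the Riemann zeta function, and set
$$
J(v)=\frac{\|v\|^2}{2\sigma^2\eta^2\zeta(2\alpha)}\quad\text{(Gaussian)},\qquad J(v)=\frac{\|v\|_1}{\sigma\eta}\quad\text{(Laplace)}.
$$

**Theorem 2.** *Assume Conditions 1 and 2. Use either the Laplace mechanism with $0<\alpha<1$ or the Gaussian mechanism with $1/2<\alpha<1$. Then $\bar\theta_n-\theta^*$ satisfies the large deviation principle with speed $n^{p(1-\alpha)/(2-\alpha)}$ and good rate function*
$$
I(\vartheta)=\inf\{J(v):G(v)=\vartheta\}.
$$

**Corollary 2.** *In the Gaussian case of Theorem 2, for every $r>0$,*
$$
-\log P(\|\bar\theta_n-\theta^*\|>r)\sim\frac{\kappa^2}{2\sigma^2(1-\alpha)^2\zeta(2\alpha)}\left\{\frac{(2-\alpha)\,rn}{\kappa\eta}\right\}^{\frac{2-2\alpha}{2-\alpha}}.
$$

**Remark 3.** The rate function is quite different from the one suggested by the central limit theorem.

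- **Objective:** Neither the Hessian at $\theta^*$ nor the covariance of the sample gradients appears. The data distribution enters only through $h$.
- **Shape:** For $a>0$ we have $I(a\vartheta)=a^{p(1-\alpha)/(2-\alpha)}I(\vartheta)$. This power is less than one, so $I$ is not convex.

### 4.3 Arbitrary step sizes and weights

One might hope to obtain exponential tails by changing the schedule or by discounting early iterates. Let $\eta_1\ge\eta_2\ge\dots>0$ be any deterministic sequence. It does not depend on $n$, since the procedure is online. Let
$$
\hat\theta_n=\sum_{t=1}^n\pi_{n,t}\theta_t,\qquad \pi_{n,t}\ge0,\qquad \sum_{t=1}^n\pi_{n,t}=1,
$$
with arbitrary deterministic weights. This class includes the last iterate, moving averages, and the suffix averages of Rakhlin et al. (2012). Put
$$
\gamma_p=\frac{2p}{2p+1},\qquad\alpha_p=\frac{2p-1}{2p+1}.
$$
Thus $(\gamma_2,\alpha_2)=(4/5,3/5)$ and $(\gamma_1,\alpha_1)=(2/3,1/3)$.

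**Theorem 3.** *Fix a mechanism, its budget, and $r>0$.*

*(i) Assume only Condition 1, and let $\theta^*$ be any point. For every such schedule and every choice of weights, there is $C$ such that*
$$
P(\|\hat\theta_n-\theta^*\|>r)\ge\exp(-Cn^{\gamma_p})\quad\text{for infinitely many }n.
$$

*(ii) Assume Conditions 1 and 2. Take $\eta_t=\eta t^{-\alpha_p}$, and let $\hat\theta_n$ be the mean of the $\theta_t$ with $n/2<t\le n$. Then there is $c>0$ such that*
$$
P(\|\hat\theta_n-\theta^*\|>r)\le\exp(-cn^{\gamma_p})\quad\text{for all large }n.
$$

The limit in Theorem 3 is specific to linear averaging. Let $\check\theta_n$ be a coordinatewise median of $\theta_1,\dots,\theta_n$. It is a function of the same messages and costs no further privacy.

**Theorem 4.** *Assume Conditions 1 and 2, and take $\eta_t=\eta t^{-\alpha}$. For either mechanism, a fixed budget and $r>0$, there are $c,C>0$ with $P(\|\check\theta_n-\theta^*\|>r)\le Ce^{-c\Lambda(n)}$. For Gaussian noise and $\alpha<1/2$, this bound is exponentially small in $n$.*

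### 4.4 Summary of theoretical results

Table 1 lists the exponent $\gamma$ for which the failure probability is $\exp(-n^{\gamma+o(1)})$.

| | Gaussian, $\alpha\le1/2$ | Gaussian, $\alpha>1/2$ | Laplace |
|---|---|---|---|
| LDP-SGD | $\alpha$ | $\min\{\alpha,2-2\alpha\}$ | $\min\{\alpha,1-\alpha\}$ |
| LDP-ASGD | $1/(2-\alpha)$ | $(2-2\alpha)/(2-\alpha)$ | $(1-\alpha)/(2-\alpha)$ |

*Table 1: Tail exponents for $\eta_t=\eta t^{-\alpha}$ and a fixed budget.*

Under Gaussian noise, both estimators have best exponent $2/3$. The average attains it at $\alpha=1/2$, the value that Shi et al. (2025) recommend for parameter estimation, and the last iterate attains it at $\alpha=2/3$. Discarding half of the iterates raises the best exponent to $4/5$, and no nonincreasing schedule or weighting does better.

## 5 Linear and logistic regression

Write $x=(z,y)$, and take the Mallows weight $w(z)=\min\{1,2/\|z\|^2\}$. Both losses below satisfy Condition 1, and we assume Condition 2.

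For linear regression with known scale, let $f=w(z)H_b(y-z^\top\theta)$, where $H_b$ is the Huber loss with threshold $b$. Dominated convergence gives $h(u)=bE\{w(z)|z^\top u|\}$. The rate function therefore does not depend on the regression errors at all.

If $z$ is spherically symmetric, then $h(u)=\kappa\|u\|$ and the flow is radial. With $\tau=\{(2-\alpha)\|\vartheta\|/(\kappa\eta)\}^{1/(2-\alpha)}$, Theorem 2 gives, for $\vartheta\ne0$,
$$
I(\vartheta)=\frac{\kappa^2\tau^{2-2\alpha}}{2\sigma^2(1-\alpha)^2\zeta(2\alpha)}\quad\text{(Gaussian)},\qquad
I(\vartheta)=\frac{\|\vartheta\|_1}{\|\vartheta\|}\cdot\frac{\kappa\tau^{1-\alpha}}{\sigma(1-\alpha)}\quad\text{(Laplace)}.
$$
Under Laplace noise, large errors are thus most likely along the coordinate axes.

For logistic regression with $y=\pm1$, let $f=w(z)\log(1+e^{-yz^\top\theta})$. Then $h(u)=E\{w(z)(-yz^\top u)_+\}$. The constant $\kappa$ in Corollary 2 is the smallest weighted perceptron loss of a unit vector, which measures how far the two classes are from being separable.

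## 6 Conclusion

We have determined the tail exponents of LDP-SGD and LDP-ASGD, the rate function of the average, and the best exponent available to any nonincreasing schedule and any weighting. The resulting comparisons of estimators, mechanisms and step sizes differ from those given by mean-square error. Our results concern a fixed accuracy and the unprojected algorithm. For the average under Gaussian noise with $\alpha\le1/2$, and for the last iterate, we have found the order of the log-probability but not its constant. Schedules that are not monotone are outside the scope of Theorem 3.

## Supplementary Material

### S.1 Drift estimates

Take $\theta^*=0$ and $F(0)=0$. Let $\mathcal F_t$ be generated by $(x_j,\xi_j)_{j\le t}$, and let $E_t$ denote expectation given $\mathcal F_t$. Write
$$
S_t=\sum_{j\le t}\eta_j,\qquad \Xi_t=\sum_{j\le t}\eta_j\xi_j,\qquad g_t=\nabla f(\theta_{t-1},x_t)-\xi_t,\qquad e_t=\nabla F(\theta_{t-1})-g_t .
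$$
Then $\theta_t=\theta_{t-1}-\eta_tg_t$ and $E_{t-1}e_t=0$. Also $S_t=s(t)+O(1)$, uniformly in $t$.

Constants $c,C$ may change from line to line. They never depend on $n$, and in the Gaussian case they do not depend on $\sigma\ge\sigma_0$. Since $k^{1-2\alpha}\le CQ_k$ and $Q_k\le Ck^{1-\alpha}$, both mechanisms satisfy
$$
\Lambda(k)\le Ck/\sigma^2\qquad\text{and}\qquad\Lambda(k)\le Ck^{2-2\alpha}/(\sigma^2Q_k).
$$

Fix $\rho>0$, and let $m=\min_{\|\theta\|=\rho}F(\theta)/\rho>0$. Constants may depend on $\rho$. By convexity,
$$
\langle\nabla F(\theta),\theta\rangle\ge F(\theta)\ge m\|\theta\|\,\mathbf 1\{\|\theta\|\ge\rho\}. \tag{S.1}
$$
In particular, $\kappa\ge m>0$.

Let $g_t'$ be a conditionally independent copy of $g_t$. The conditional moment of order $2j$ of $\|g_t-g_t'\|$ is at most $(C\sigma)^{2j}j!$ for Gaussian noise and $(C\sigma)^{2j}(2j)!$ for Laplace noise. Symmetrization and the series for $\cosh$ therefore give, for every 1-Lipschitz $\psi$ chosen at time $t-1$,
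$$
E_{t-1}e^{\lambda\{\psi(g_t)-E_{t-1}\psi(g_t)\}}\le E_{t-1}\cosh(\lambda\|g_t-g_t'\|)\le e^{\lambda^2\nu^2},\qquad0\le\lambda\le\lambda_*. \tag{S.2}
$$
Here $\nu=C\sigma\ge1$, while $\lambda_*=\infty$ for Gaussian noise and $\lambda_*$ is a positive constant for Laplace noise. Enlarging $\nu$, we also have $E_{t-1}\|g_t\|^2\le\nu^2$ and $Ee^{\|\xi_t\|/\nu}\le2$.

For $a\ge\rho$, let $V_a(\theta)=(a^2+\|\theta\|^2)^{1/2}$. This function is 1-Lipschitz, and its gradient is $(1/a)$-Lipschitz. We bound $E_{t-1}V_a(\theta_t)$ by a Taylor expansion and (S.1), and then apply (S.2). For $0\le\lambda\eta_t\le\lambda_*$, this gives
$$
\log E_{t-1}e^{\lambda V_a(\theta_t)}\le\lambda V_a(\theta_{t-1})-\frac{\lambda\eta_tm}2\mathbf 1\{\|\theta_{t-1}\|\ge a\}+\eta_t^2\nu^2\Big(\frac\lambda a+\lambda^2\Big). \tag{S.3}
$$

**Lemma 1.** *(i) For each $\beta>0$ there are $c,C$ such that, for all $K\ge1$,*
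$$
P\Big(\max_{t\le K}\|\theta_t\|>\beta K^{1-\alpha}\Big)\le Ce^{-c\Lambda(K)}.
$$
*(ii) Let $a\ge\rho$ and $1\le K\le t\le n$. On the event $\{\|\theta_K\|\le a+m(S_t-S_K)/4\}$,*
$$
P(\|\theta_t\|>3a\mid\mathcal F_K)\le3n\exp(-caK^\alpha/\sigma^2).
$$

*Proof.* (i) Put $x=\beta K^{1-\alpha}$ and $a=x/4$. We may assume that $a\ge\max\{\rho,\|\theta_0\|\}$ and $x^2\ge16\nu^2\eta^2Q_K$, because otherwise $\Lambda(K)\le C$. Then $V_a(\theta_0)\le x/2$. By (S.3) and the maximal inequality for nonnegative supermartingales, the probability is at most
$$
\exp\{-\lambda x/2+\nu^2\eta^2Q_K(4\lambda/x+\lambda^2)\}.
$$
The choice $\lambda=\min\{x/(8\nu^2\eta^2Q_K),\lambda_*/\eta\}$ makes this at most $e^{-\lambda x/8}$, and $\lambda x\ge c\Lambda(K)$.

(ii) Take $\lambda=c_1/(\nu^2\eta_K)$, where $c_1=\min\{m/8,1/2,\lambda_*\}$. We show that the probability is at most $3ne^{-\lambda a}$. This is trivial if $\lambda a<1$.

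Otherwise $\nu^2\eta_K\le c_1a$. For steps $j>K$, the last term of (S.3) is then at most $2c_1\lambda\eta_j$, which is at most both $\lambda\eta_jm/4$ and $\lambda a/2$. Let $U_j=e^{\lambda V_a(\theta_j)}$. Treating $\|\theta_{j-1}\|\ge a$ and $\|\theta_{j-1}\|<a$ separately, we get
$$
E_{j-1}U_j\le e^{-\lambda\eta_jm/4}U_{j-1}+e^{2\lambda a}.
$$
On the stated event, iteration gives $E_KU_t\le ne^{2\lambda a}$. Markov's inequality finishes the proof. ∎

The next lemma shows that an iterate which has returned is unlikely to build up a large sum again.

**Lemma 2.** *Let $c_2=m\eta/6$, $1\le K\le n$ and $\rho\le a\le c_2K^{1-\alpha}$. On the event $\{\|\theta_K\|\le a\}$,*
$$
\sum_{t=K}^n\|\theta_t\|\le2\rho n+C(a^2K^\alpha+\sigma^2n^{1-\alpha}),
$$
*except with conditional probability at most $Cn^2\exp(-caK^\alpha/\sigma^2)$ given $\mathcal F_K$.*

*Proof.* Let $T$ denote the sum, and put $x=aK^\alpha/\sigma^2$. We may assume $x\ge1$. By Lemma 1(ii), $\|\theta_t\|\le3a$ for all $K\le t\le n$, except with probability $3n^2e^{-cx}$. We work on this event.

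Expand $\|\theta_t\|^2$, divide by $2\eta_t$, and sum over $K<t\le n+1$. This gives
$$
\sum_t\langle g_t,\theta_{t-1}\rangle\le\frac{\|\theta_K\|^2}{2\eta_{K+1}}+\frac12\sum_{t=K+1}^n\Big(\frac1{\eta_{t+1}}-\frac1{\eta_t}\Big)\|\theta_t\|^2+\frac12\sum_t\eta_t\|g_t\|^2 .
$$
The first term on the right is at most $Ca^2K^\alpha$. Since $\eta_{t+1}^{-1}-\eta_t^{-1}\le K^{\alpha-1}/\eta$, the second is at most $mT/4$. By (S.1), the left side is at least $m(T-\rho n)-\sum_t\langle e_t,\theta_{t-1}\rangle$.

To bound the martingale, replace $\theta_{t-1}$ by $\theta_{t-1}\mathbf 1\{\|\theta_{t-1}\|\le3a\}$, which changes nothing on our event. Apply (S.2) with $\lambda=c/(\nu^2a)$ for a small $c$. Except with probability $e^{-x}$,
$$
\sum_t\langle e_t,\theta_{t-1}\rangle\le3a\lambda\nu^2T+x/\lambda\le mT/4+Ca^2K^\alpha .
$$

For the last term, put $z_t=\|\xi_t\|/\nu$. All the $z_t$ in the sum are at most $x$, except with probability $2ne^{-x}$. For $0\le b\le1/(2x)$,
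$$
E\exp(bz_t^2\mathbf 1\{z_t\le x\})\le1+bE(z_t^2e^{z_t/2})\le e^{5b}.
$$
Take $b=\eta_t/(2x\eta_K)$ for the $t$th term and use independence. Outside a further event of probability $e^{-x}$, we obtain $\sum_t\eta_tz_t^2\le5S_{n+1}+2x^2\eta_K$. Hence $\sum_t\eta_t\|g_t\|^2\le C(\sigma^2n^{1-\alpha}+a^2K^\alpha)$.

Combining the bounds gives $mT/2\le m\rho n+C(a^2K^\alpha+\sigma^2n^{1-\alpha})$. ∎

### S.2 The excursion

We first record some properties of $h$. Convexity gives $F(\theta+au)\ge F(\theta)+a\langle\nabla F(\theta),u\rangle$. Also, the $C_0$-Lipschitz functions $u\mapsto F(au)/a$ converge to $h$ uniformly on the unit sphere. With (S.1), these facts yield
$$
\langle\nabla F(\theta),u\rangle\le h(u)\ \text{ for all }\theta,u,\qquad h(\theta)-\langle\nabla F(\theta),\theta\rangle=o(\|\theta\|)\ \text{ as }\|\theta\|\to\infty. \tag{S.4}
$$

A vector $q$ lies in $\partial h(x)$ if and only if $\langle q,x\rangle=h(x)$ and $\langle q,\cdot\rangle\le h$. So $X_v$ is $C_0$-Lipschitz, and $(\|X_v\|^2)'=-2h(X_v)$. Using also uniqueness, we get
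$$
\|X_v(s)\|\le(\|v\|-\kappa s)_+,\qquad X_{av}(as)=aX_v(s)\quad(a>0).
$$
By Proposition 2, $G$ is therefore Lipschitz on bounded sets. A change of variables shows that it is positively homogeneous of degree $(2-\alpha)/(1-\alpha)$.

Let $u_*$ be a unit vector with $h(u_*)=\kappa$. Then $\kappa u_*\in\partial h(u_*)$, so $X_{au_*}(s)=(a-\kappa s)_+u_*$. Integration gives
$$
\|G(v)\|\le\frac{\kappa\eta}{2-\alpha}\left\{\frac{(1-\alpha)\|v\|}{\kappa\eta}\right\}^{\frac{2-\alpha}{1-\alpha}},\qquad\text{with equality for }v=au_*,\ a\ge0. \tag{S.5}
$$

From now on, $k=k_n$ and $R=k^{1-\alpha}$, so that $kR=n$.

**Lemma 3.** *For all $A,\delta>0$ there are $\beta_0,c,C>0$ with the following property. If $n^\alpha\ge C\sigma^2$ and $1\le t_0\le\beta_0k$, then on the event $\{\|\theta_{t_0}\|\le AR\}$,*
$$
P\Big\{\Big\|\frac1n\sum_{t=t_0+1}^n\theta_t-G(\theta_{t_0}/R)\Big\|>\delta\;\Big|\;\mathcal F_{t_0}\Big\}\le Cn^2\exp(-cRt_0^\alpha/\sigma^2).
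$$

*Proof.* Take $\rho=\delta/8$. Choose $B>1$ with $\kappa\{s(B)-s(1)\}\ge A+1$, and let $K=\lceil Bk\rceil$. The numbers $\beta,\beta_0\in(0,1)$ will be small, and $C'$ denotes constants that do not depend on them. The hypothesis on $n$ lets us assume that $n$ is large. In particular, $K\le n$.

*Step 1: the later noise is small.* Let $M_t=\sum_{j=t_0+1}^t\eta_je_j$. We have $\sum_{j=t_0+1}^K\eta_j^2\le C'\eta_{t_0}R$. Apply (S.2) and the maximal inequality to each coordinate of $\pm M_t$, with $\lambda=c/(\nu^2\eta_{t_0})$ and $c$ small in terms of $\beta$. This gives
$$
P\Big(\max_{t_0\le t\le K}\|M_t\|>\beta R\;\Big|\;\mathcal F_{t_0}\Big)\le2d\exp(-cRt_0^\alpha/\sigma^2).
$$
Assume below that this event does not occur.

*Step 2: the iterates follow the flow.* The sequence $Y_t=\theta_t-M_t$ satisfies $Y_t=Y_{t-1}-\eta_t\nabla F(\theta_{t-1})$. Place $Y_t$ at time $S_t-S_{t_0}$ and interpolate linearly. The resulting curve $Y$ is defined on an interval of length at most $C'R$.

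On the piece ending at $Y_t$, we have $Y'=-g$ with $g=\nabla F(\theta_{t-1})$. On that piece, $\|Y-\theta_{t-1}\|\le\beta R+C_0\eta$ and $\|\theta_{t-1}\|\le C'R$. By (S.4), for large $n$,
$$
h(Y)-\langle g,Y\rangle\le C'\beta R .
$$
Let $X=X_{\theta_{t_0}}$, and write $X'=-q$ with $q\in\partial h(X)$. We know that $\langle g,X\rangle\le h(X)=\langle q,X\rangle$ and $\langle q,Y\rangle\le h(Y)$. Hence, almost everywhere,
$$
\tfrac12(\|Y-X\|^2)'=-\langle g-q,Y-X\rangle\le h(Y)-\langle g,Y\rangle\le C'\beta R .
$$
Since $Y(0)=X(0)$, integration gives
$$
\|\theta_t-X(S_t-S_{t_0})\|\le C'\sqrt\beta\,R,\qquad t_0\le t\le K. \tag{S.6}
$$

*Step 3: summation.* Put $v=\theta_{t_0}/R$. Scaling, (S.6) and $S_t=Rs(t/k)+O(1)$ give, for large $n$,
$$
\|\theta_t-RX_v(s(t/k))\|\le C'(\sqrt\beta+\beta_0^{1-\alpha})R,\qquad t_0\le t\le K .
$$
For $\|v\|\le A$, the functions $\tau\mapsto X_v(s(\tau))$ are bounded and equicontinuous, and they vanish for $\tau\ge B$. Since $kR=n$, a Riemann sum shows that $n^{-1}\sum_{t=t_0+1}^K\theta_t$ is within $C'(\sqrt\beta+\beta_0^{1-\alpha})+o(1)$ of $G(v)$, uniformly in $v$.

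The choice of $B$ also gives $X(S_K-S_{t_0})=0$. So $\|\theta_K\|\le a:=C'\sqrt\beta R$ by (S.6). For small $\beta$ and large $n$, Lemma 2 applies and yields
$$
\frac1n\sum_{t=K}^n\|\theta_t\|\le\frac\delta4+C'(\beta+\sigma^2n^{-\alpha}),
$$
except with probability $Cn^2e^{-ck/\sigma^2}$. Note that $k\ge Rt_0^\alpha$. Choosing $\beta,\beta_0$ small and then $C$ large completes the proof. ∎

For the first $t_0$ steps we use only Condition 1, which gives
$$
\|\theta_t-\Xi_t\|\le\|\theta_0\|+C_0S_{t_0},\qquad t\le t_0. \tag{S.7}
$$

### S.3 Proofs of Theorem 2 and Corollary 2

Let $t_0=\lceil k/\log k\rceil$ and $W_n=\Xi_{t_0}/R$. We first check that $W_n$ satisfies the large deviation principle with speed $R^p$ and rate function $J$.

In the Gaussian case, $W_n\sim N(0,\sigma^2\eta^2Q_{t_0}R^{-2}I_d)$ and $Q_{t_0}\to\zeta(2\alpha)$, which gives the claim.

In the Laplace case, $Q_{t_0}\le Ct_0^{1-\alpha}=o(R)$. For $\|\lambda\|_\infty<1/(\sigma\eta)$,
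$$
\log Ee^{\langle\lambda,\Xi_{t_0}\rangle}=-\sum_{i\le d}\sum_{t\le t_0}\log(1-\lambda_i^2\sigma^2\eta_t^2)=o(R).
$$
For all other $\lambda$ the expectation is infinite. The Gärtner–Ellis upper bound (Dembo and Zeitouni, 1998, Theorem 2.3.6(a)) therefore holds with the convex conjugate $\|v\|_1/(\sigma\eta)$. For the lower bound, write $W_n$ as $\eta\xi_1/R$ plus an independent remainder. The first term satisfies the lower bound with rate $J$, by its explicit density. The remainder has variance $O(Q_{t_0}/R^2)$ and so tends to zero in probability. This proves the claim.

Now fix $L,\delta>0$. The summands of $\Xi_t$ are independent and symmetric. By Lévy's inequality and the claim, there is $A$ such that, for large $n$,
$$
P\Big(\max_{t\le t_0}\|\Xi_t\|>AR\Big)\le e^{-LR^p}.
$$
Outside this event, (S.7) shows that $\theta_{t_0}/R-W_n$ and $n^{-1}\sum_{t\le t_0}\theta_t$ tend to zero uniformly. Apply Lemma 3 with $A+1$, and use the uniform continuity of $G$ on bounded sets. For large $n$,
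$$
P\{\|\bar\theta_n-G(W_n)\|>2\delta\}\le e^{-LR^p}+Cn^2\exp\{-ck/(\log k)^\alpha\}.
$$
In both cases of the theorem, $p(1-\alpha)<1$. Thus $R^p=k^{p(1-\alpha)}$ is negligible compared with $k/(\log k)^\alpha$. Since $L$ is arbitrary, Proposition 1 proves Theorem 2. The homogeneity in Remark 3 follows from that of $G$ and $J$.

By (S.5), the infimum of $\|v\|$ subject to $\|G(v)\|\ge r$ is
$$
\frac{\kappa\eta}{1-\alpha}\left\{\frac{(2-\alpha)r}{\kappa\eta}\right\}^{\frac{1-\alpha}{2-\alpha}},
$$
and the infimum subject to $\|G(v)\|>r$ is the same. Substituting it into the Gaussian $J$ proves Corollary 2. ∎

### S.4 Proofs of Theorem 1 and Corollary 1

*Upper bound in (i).* Take $\rho=r/4$, $K=\lceil\beta k\rceil$ and $a=c_2K^{1-\alpha}$, with $\beta$ small. By Lemma 1(i), $\max_{t\le K}\|\theta_t\|\le a$ except with probability $Ce^{-c\Lambda(k)}$. Lemma 2 then gives
$$
\|\bar\theta_n\|\le r/2+C'(\beta^{2-\alpha}+\sigma^2n^{-\alpha}),
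$$
except with probability $Cn^2e^{-ck/\sigma^2}$, where $C'$ does not depend on $\beta$. The right side is at most $r$ if $\beta$ is small and $n^\alpha\ge C\sigma^2$. Since $\Lambda(k)\le Ck/\sigma^2$, the bound follows.

*Lower bound in (i).* For Laplace noise this follows from Theorem 2, because (S.5) gives $\inf_{\|\vartheta\|>r}I(\vartheta)<\infty$.

For Gaussian noise, use (S.5) to choose $v$ with $\|G(v)\|=3r$. Take $A=\|v\|+1$ and $\delta=r/2$ in Lemma 3. Let $t_0=\lfloor\beta k\rfloor$ for a small $\beta\le\beta_0$, and consider the event
$$
\mathcal E=\Big\{\max_{t\le t_0}\|\Xi_t-RvQ_t/Q_{t_0}\|\le\beta R\Big\}.
$$
As a set of values of $(\xi_t)_{t\le t_0}$, it is a translate of the symmetric set $\mathcal E_0=\{\max_{t\le t_0}\|\Xi_t\|\le\beta R\}$. The translation vector has components $Rv\eta_t/(\eta^2Q_{t_0})$. Kolmogorov's inequality gives $P(\mathcal E_0)\ge1/2$ when $\Lambda(k)\ge C$. The Gaussian density ratio, together with the symmetry of $\mathcal E_0$, gives
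$$
P(\mathcal E)\ge\exp\Big\{-\frac{R^2\|v\|^2}{2\sigma^2\eta^2Q_{t_0}}\Big\}P(\mathcal E_0)\ge\tfrac12e^{-C\Lambda(k)}.
$$
Here we used $Q_{t_0}\ge(t_0/k)Q_k$.

On $\mathcal E$, for small $\beta$ and large $n$, (S.7) gives
$$
\max_{t\le t_0}\|\theta_t\|\le AR,\qquad\|G(\theta_{t_0}/R)-G(v)\|\le r/2,\qquad\Big\|\frac1n\sum_{t\le t_0}\theta_t\Big\|\le r/2 .
$$
The exceptional probability in Lemma 3 is at most $Cn^2e^{-ck/\sigma^2}$. This is at most $1/2$, because $n^\alpha\ge C\sigma^2$ implies $k/\sigma^2\ge Cn^{(1-\alpha)^2/(2-\alpha)}$. Hence $\|\bar\theta_n\|\ge3r/2$ with probability at least $\frac14e^{-C\Lambda(k)}$. The factor $1/4$ is absorbed because $\Lambda(k)\ge1$.

*Upper bound in (ii).* Let $K=\lfloor n/2\rfloor$ and $\rho=r/3$. By Lemma 1(i), $\|\theta_K\|\le m(S_n-S_K)/4$ except with probability $Ce^{-c\Lambda(n)}$. Now apply Lemma 1(ii) with $a=\rho$ and $t=n$.

*Lower bound in (ii).* For $j<n$, let $u$ be the first coordinate vector or its negative, chosen so that $\langle\theta_j,u\rangle\ge0$. Then
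$$
\|\theta_n\|\ge\langle\Xi_n-\Xi_j,u\rangle-C_0(S_n-S_j).
$$
Use this with $j=0$, where $S_n\le Cn^{1-\alpha}$, and with $j=n-\lceil n^\alpha\rceil$, where $S_n-S_j\le C$.

For Gaussian noise, the inner product is centered normal. Its variance is $\sigma^2\eta^2Q_n$ in the first case and at least $c\sigma^2n^{-\alpha}$ in the second. For Laplace noise, it exceeds $x>0$ with probability at least $\frac14e^{-x/(\sigma\eta_{j+1})}$, since the terms after the first are symmetric. In either case the two choices of $j$ give the lower bounds $e^{-C\Lambda(n)}$ and $e^{-Cn^\alpha/\sigma^2}$. We keep the larger one. ∎

*Proof of Corollary 1.* The quantities $\Lambda(k_n)$ and $L_n$ are of order $n^\gamma/\sigma^2$, with $\gamma=(2-2\alpha)/(2-\alpha)$ and $\gamma=\min\{\alpha,2-2\alpha\}$ respectively. In the stated range, $\gamma\le\alpha$ in both cases. So Theorem 1 applies once $n^\gamma\ge C_1\sigma^2$, for a large constant $C_1$.

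At the first such $n$, the failure probability is at least a constant $\delta_0>0$ that does not depend on $\sigma$. For large $\sigma$, it is at most $\delta$ whenever $n^\gamma\ge C\sigma^2\log\sigma$. For $\delta<\delta_0$, the required sample size is therefore $\sigma^{2/\gamma+o(1)}$, and $\sigma=2C_0/\mu$. ∎

### S.5 Proof of Theorem 3

*Part (i).* Small steps cannot undo an early throw, while large steps make a later excursion cheap. We treat these two cases separately.

*Case 1: $\eta_n<n^{-\alpha_p}$ for all large $n$.* Then $S_n\le Cn^{1-\alpha_p}$. We have $\sum_{t\le n}\eta_t^2\le S_n^2$, so Kolmogorov's inequality gives $\max_{1\le t\le n}\|\Xi_t-\Xi_1\|\le CS_n$ with probability at least $1/2$. This event is independent of $\xi_1$.

Suppose in addition that the first coordinate of $\eta_1\xi_1$ exceeds $C'(1+S_n)$, for a large constant $C'$. By Condition 1, the first coordinate of $\theta_t-\theta^*$ then exceeds $r$ for all $1\le t\le n$. The same is true of $\hat\theta_n-\theta^*$. Both events occur with probability at least $\exp\{-C(1+S_n)^p\}$, and $p(1-\alpha_p)=\gamma_p$.

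*Case 2: $\eta_n\ge n^{-\alpha_p}$ for infinitely many $n$.* Fix such an $n$, and let $\ell=\lceil n^{\gamma_p}\rceil\le n$. Since $2\gamma_p-\alpha_p=1$,
$$
1/\ell\le n/\ell^2\le\eta_n\le\eta_t,\qquad t\le n .
$$
Divide $\{1,\dots,n\}$ into at most $2n/\ell$ consecutive blocks of length $\ell$, the last one possibly shorter. Define a sequence $b_t\ge0$, with $b_0=0$, as follows.

- If the first block has weight at least $1/2$, let $b_t=6r$ on it, and let $b_t$ fall linearly to zero over the next $\ell$ steps.
- Otherwise some later block has weight at least $\ell/(4n)$. Let $b_t=12rn/\ell$ on that block. Let $b_t$ rise linearly from zero over the preceding block, and fall linearly to zero over the next $\ell$ steps.

Elsewhere $b_t=0$. In both cases $\sum_t\pi_{n,t}b_t\ge3r$, and $|b_t-b_{t-1}|\le C\eta_t$ for $t\le n$. The jump at $t=1$ in the first case is covered by letting $C$ depend on $\eta_1$. Moreover, $b_{t-1}=b_t=0$ for all but $3\ell+1$ indices.

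Fix a unit vector $u$, and put $\theta_t'=\theta_t+b_tu$. This process satisfies (3.1) with $\xi_t$ replaced by $\xi_t+v_t$, where
$$
v_t=\frac{b_t-b_{t-1}}{\eta_t}u+\nabla f(\theta_{t-1}',x_t)-\nabla f(\theta_{t-1}'-b_{t-1}u,x_t).
$$
The vector $v_t$ is a function of $(\theta_{t-1}',x_t)$. It is bounded by a constant, by Condition 1, and it vanishes for all but $3\ell+1$ indices.

Shifting the noise by $v$ costs at most $\|v\|^2/(2\sigma^2)$ in Kullback–Leibler divergence for Gaussian noise, and at most $\|v\|_1/\sigma$ for Laplace noise. By the chain rule, the divergence $D$ of the law of $(x_t,\theta_t')_{t\le n}$ from the law of $(x_t,\theta_t)_{t\le n}$ is at most $C\ell$.

Let $q=P(\|\hat\theta_n-\theta^*\|>r)$. If $q\ge1/2$, there is nothing to prove. Otherwise, consider the weighted average of the $\theta_t'$. It is a translate of $\hat\theta_n$ by a distance of at least $3r$, so it misses $\theta^*$ by more than $r$ with probability at least $1/2$. The data processing inequality gives $D\ge\frac12\log(1/q)-\log2$. Hence $q\ge\frac14e^{-C\ell}$, as required.

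*Part (ii).* For $\alpha=\alpha_p$, both $\Lambda(n)$ and $n^{(1+\alpha)/2}$ are of order $n^{\gamma_p}$. Take $\rho=r/8$, $K'=\lfloor n/4\rfloor$, $K=\lfloor n/2\rfloor+1$ and $a=\beta n^{(1-\alpha)/2}$.

Lemma 1(i) gives $\|\theta_{K'}\|\le m(S_K-S_{K'})/4$. Lemma 1(ii), started at $K'$ with radius $a/3$, then gives $\|\theta_K\|\le a$. Finally, Lemma 2 gives
$$
\sum_{t=K}^n\|\theta_t\|\le rn/4+C\beta^2n+o(n)\le rn/2
$$
for small $\beta$ and large $n$. The three exceptional events have total probability at most $Cn^2\exp(-cn^{\gamma_p})$. The sum has at least $n/2$ terms, which proves the claim. ∎

### S.6 Proof of Theorem 4

Let $\rho=r/\sqrt d$ and $V=V_\rho$. Let $N_n$ be the number of $t\in\{1,\dots,n\}$ with $\|\theta_t\|\ge\rho$. If $N_n<n/2$, every coordinate of $\check\theta_n$ lies in $(-\rho,\rho)$, so $\|\check\theta_n\|<r$. It therefore suffices to bound $N_n$.

For a small $\beta\le\lambda_*$, put
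$$
D_t=\frac\beta{\eta_t}\{V(\theta_t)-V(\theta_{t-1})\}+\frac{\beta m}2\mathbf 1\{\|\theta_{t-1}\|\ge\rho\}-\nu^2\Big(\frac{\beta\eta_t}\rho+\beta^2\Big).
$$
By (S.3) with $\lambda=\beta/\eta_t$, we have $E_{t-1}e^{D_t}\le1$. Hence $\sum_{t=2}^{n+1}D_t\le\beta^2n$, except with probability $e^{-\beta^2n}$. On this event, summation by parts gives
$$
\frac m2N_n\le\frac{\max_{t\le n}V(\theta_t)}{\eta_{n+1}}+\frac{\nu^2S_{n+1}}\rho+(\nu^2+1)\beta n .
$$
By Lemma 1(i), $\max_{t\le n}\|\theta_t\|\le\beta n^{1-\alpha}$ except with probability $Ce^{-c\Lambda(n)}$. Then $N_n\le C'\beta n+o(n)$, with $C'$ independent of $\beta$. This is less than $n/2$ for small $\beta$ and large $n$. Since $\Lambda(n)\le Cn$, the theorem follows. ∎
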